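\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\deq}{\overset{d}{=}}
\newcommand{\indep}{\perp\!\!\!\perp}
\setlist{nosep}

\title{Identification by Intact-VAE:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in causal inference is whether a generative model can identify treatment effects when a confounder is hidden. We revisit the main theorem of Wu and Fukumizu (2021a), which asserts that their Intact-VAE does so. \emph{As printed, the theorem is false, so it has no proof at full strength}: its last equality fails in a linear example with Gaussian noise. We give a short proof of all its other conclusions under fewer hypotheses, and show that the last equality holds if and only if there is mean exchangeability given the observed covariates. The proof treats the prior and the posterior in one step. We also show that no other formula can repair the printed statement.
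\end{abstract}

\section{Introduction}

In an observational study, the treated and untreated subjects may differ in ways that were never recorded. Regression on the recorded variables then mixes the effect of the treatment with the effect of those differences. It is natural to represent the missing information by a latent variable, and to hope that a model which fits the data will separate the two.

\citet{wf21a}, henceforth WF, pursue this idea with a variational autoencoder (VAE) called Intact-VAE. Their main result, Theorem~2 (``Identification by model''), concerns an injective decoder with the correct noise law that fits the data exactly. It asserts that the latent variable is a sufficient score, that its prior and posterior recover the law of the true score up to an injective map, and that the model returns the true expected potential outcomes.

Our aim is the simplest proof of this theorem. A direct computation shows, however, that the model's expected potential outcome is the ordinary regression of outcome on covariate and treatment. The causal conclusion therefore needs one more hypothesis. We prove the theorem with the weakest possible one.

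Our \textbf{contributions} are:
\begin{enumerate}[label=\arabic*)]
\item A counterexample to the printed theorem (Sec.~\ref{sec:examples});
\item A short proof of everything in it except the last equality, together with a necessary and sufficient condition for that equality (Theorem~\ref{thm:main});
\item A proof that the printed hypotheses fail to identify treatment effects at \emph{every} observational law given by a nondegenerate prior and a decoder of at most exponential growth (Theorem~\ref{thm:nonid}).
\end{enumerate}

\subsection{Related Work}

\textbf{Intact-VAE and its successors.}
It is already known that the theory of WF has a defect. A note attached to the abstract of the preprint calls its theoretical formulation flawed, without saying which statement fails. The successor papers \citep{wf21b,wf22} prove identification under unconfoundedness, the second allowing limited overlap. The appendix of WF also observes that an \emph{earlier} formulation of theirs reduces to naive regression when overlap holds. We show that the same is true of their main theorem. We are not aware of an earlier explicit counterexample to that theorem, or of a sharp corrected version.

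\textbf{Identifiability of latent variable models.}
The tools in our proof are standard. Removing additive noise by characteristic functions is classical, and is the first step in the theory of identifiable VAEs \citep[iVAE]{ivae}, where recovery of posteriors is also noted. The closest result to our recovery statement is that of \citet[Sec.~2.2]{xi}: for injective generators with a common image, equivalent models are related by one generator composed with the inverse of the other. The same map appears in Lemma~1 of WF. Our simplification is to apply it to the joint law of score and outcome, and to compute the means without it.

\textbf{Negative results under hidden confounding.}
Splitting a potential outcome mean into an observed and an unobserved part is classical \citep[see][]{manski}. Our constructions reparametrize a latent variable while keeping the observed law fixed. This idea is used by \citet{damour} for multiple causes and by \citet{nasr} for counterfactuals. \citet{rissanen} study failures of consistency for a different VAE estimator.

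\section{Setup: Potential Outcomes and Regression}

We observe a covariate vector $X$, a treatment $T\in\{0,1\}$, and an outcome $Y\in\R^q$. The potential outcomes $Y(0),Y(1)$ are integrable given $X$. Write
\[
\mu_t(x)=\E(Y(t)\mid X=x),\qquad m_t(x)=\E(Y\mid X=x,T=t),\qquad \pi_t(x)=P(T=t\mid X=x).
\]
The conditional average treatment effect (CATE) is $\tau=\mu_1-\mu_0$, and $m_t$ is the \emph{naive regression}. We abbreviate conditioning on $X=x,T=t$ by ``$x,t$''. All maps are Borel, and conditional statements are meant almost surely and for both values of $t$.

The standing assumption of WF is the following.

\smallskip\noindent
\textbf{(A)} $Y=Y(T)$, and there is a possibly hidden $U$ with $Y(t)\indep T\mid U,X$ and $P(T=t\mid U,X)>0$.

\smallskip\noindent
It implies $\pi_t>0$. The condition missing from their theorem is \emph{mean exchangeability} given $X$ \citep[see][]{hernan}.

\smallskip\noindent
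\textbf{(ME)} $\E(Y(t)\mid X=x,T=0)=\E(Y(t)\mid X=x,T=1)$.

\section{Intact-VAE and the Printed Theorem}

This section recalls, in our notation, the scores and the model of WF and then their theorem.

\subsection{Scores}

The following notion is a version for means of the prognostic score of \citet{hansen}.

\begin{definition}[Bt-score]\label{def:score}
A pair $(S_0,S_1)$ is a \emph{Bt-score} for outcomes $W(0),W(1)$ if there are functions $F_t$ with
$\E(W(t)\mid S_t=s,X=x)=F_t(s)=\E(W(t)\mid S_t=s,T=t)$.
\end{definition}

\subsection{Model and Claim}

The model consists of a Gaussian prior on $\R^n$, $n\ge1$, with mean $h_t(x)$ and coordinate variances $k_t(x)$, and a decoder $f_t:\R^n\to\R^q$:
\begin{equation}\label{eq:model}
Z_t=h_t(X)+\sqrt{k_t(X)}\,\xi,\qquad \bar Y(t)=f_t(Z_t)+\epsilon_t,\qquad Z=Z_T,\qquad \bar Y=\bar Y(T).
\end{equation}
Products and roots are coordinatewise. The standard Gaussian $\xi$, the centered noise $(\epsilon_0,\epsilon_1)$, and the data are mutually independent. The model's expected potential outcome is
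\[
\bar\mu_t(x)=\E\bigl(\E(\bar Y(t)\mid Z_t,X)\mid X=x\bigr).
\]
We say that the model \emph{fits} if $\bar Y\deq Y$ given $x,t$.

Let $Q(\cdot\mid x,y,t)$ be the law of $Z$ given $(X,\bar Y,T)=(x,y,t)$. The \emph{posterior sample} $\tilde Z$ is drawn from $Q(\cdot\mid X,Y,T)$ with fresh randomness. On an input $(S_0,S_1)$, the \emph{decoder outcomes} are $f_t(S_t)+\epsilon_t$. The prior input is $S_t=Z_t$ and the posterior input is $S_t=\tilde Z$.

\begin{claim}[Theorem 2 of WF]
Assume \textbf{(A)} and
\begin{enumerate}[label=\roman*)]
\item $Y(t)=f_t^*(B)+e_t$, where $B$ is a function of $X$, $U$ and further noise, and $e_t$ is exogenous, that is, independent of $(X,U,B,T)$;
\item $f_t^*$ is injective;
\item $e_t\sim\N(0,\Sigma_t)$ with $\Sigma_t$ diagonal;
\item $f_t$ is injective;
\item $\epsilon_t\sim\N(0,\Sigma_t)$;
\item $n\ge\dim B$.
\end{enumerate}
Put $d_t=f_t^{-1}\circ f_t^*$. If the model fits, then
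\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3.5em]
\item the prior and posterior inputs are Bt-scores for their decoder outcomes;
\item $Z\deq d_t(B)$ given $x,t$, and $\tilde Z\deq d_t(B)$ given $x,t$ and $Y=y$;
\item $\bar\mu_t(x)=\E(f_t(Z)\mid x,t)=\E(f_t(\tilde Z)\mid x,t)$;
\item $\mu_t(x)=\bar\mu_t(x)$.
\end{enumerate}
\end{claim}

Here (C3) and (C4) together are conclusion 3) of WF. We have made explicit two conventions from their proof: the noise is exogenous, and the scores in (C1) are scores for the decoder. Other readings of (C1) are treated in Appendix~\ref{app:readings}.

\section{Identification and Estimation}

We begin with two examples (Sec.~\ref{sec:examples}), then state the corrected theorem and its converse (Sec.~\ref{sec:id}), and finally apply the theorem to the estimators of WF (Sec.~\ref{sec:est}). Proofs are in Appendix~\ref{app:proofs}.

\subsection{Examples of Confounded Generating Processes}\label{sec:examples}

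\textbf{Example 1 (the Claim is false).}
Let $X$ be uniform on three points, at which $(h,k)$ takes the values $(0,1)$, $(1,1)$, $(0,2)$. Let $T$ be an independent fair coin, let $V\mid X,T\sim\N(h(X),k(X))$, and let $e\sim\N(0,1)$ be independent of $(X,T,V)$. For $c\ne0$, set
\[
B=U=V-cT,\qquad Y(t)=U+ct+e,\qquad Y=Y(T)=V+e.
\]
By Bayes' rule, the log odds of $T=1$ given $(U,X)$ equal $-c\,(U-h(X)+c/2)/k(X)$. So positivity holds, and the process can be generated in the causal order $X,U,T,Y$, with a logistic treatment assignment. Given $(U,X)$, the variable $Y(t)$ depends only on $e$, so it is independent of $T$. Thus \textbf{(A)} and i)--iii) hold, with $f_t^*(b)=b+ct$.

The model with $n=1$, $f_t(z)=z$, $(h_t,k_t)=(h,k)$ and standard Gaussian noise satisfies iv)--vi) and fits. Nevertheless,
\[
\bar\mu_0=\bar\mu_1=h,\qquad \mu_0=h-c/2,\qquad \mu_1=h+c/2 .
\]
Hence (C4) fails. The true effect is $c$, while the observed law does not involve $c$.

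\medskip\noindent
\textbf{Example 2 (confounding that leaves means unchanged).}
Take $X$ constant, $T$ a fair coin, $U\mid T\sim\N(0,1+T)$, and $Y(t)=U+t+e$ with independent $e\sim\N(0,1)$. The model with $f_t(z)=z+t$, $h_t=0$, $k_t=1+t$ and standard Gaussian noise fits. Here $Y(t)$ depends on $T$ through its variance only, and $\mu_t=\bar\mu_t=t$. So (C4) does not require $Y(t)\indep T\mid X$.

\subsection{Identification}\label{sec:id}

The two examples differ in whether \textbf{(ME)} holds. Our main result shows that this is the only obstruction.

\begin{theorem}[Identification by model, corrected]\label{thm:main}
Let $\nu_t$ be a centered law on $\R^q$ whose characteristic function has no zeros. Assume \textbf{(A)} and
\begin{enumerate}[label=\alph*)]
\item given $x,t$, we have $Y=f_t^*(B)+e_t$, with $e_t\sim\nu_t$ independent of $B$;
\item $f_t$ is injective and $\epsilon_t\sim\nu_t$.
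\end{enumerate}
If the model fits, then:
\begin{enumerate}[label=\arabic*)]
\item \textup{(C1)} holds, with $F_t=f_t$.
\item Given $x,t$, the variable $d_t(B)$ is almost surely defined, and
\begin{equation}\label{eq:joint}
(d_t(B),Y)\deq(Z,\bar Y)\deq(\tilde Z,Y).
\end{equation}
In particular, \textup{(C2)} holds.
\item \textup{(C3)} holds, and the common value is $m_t(x)$.
\item \textup{(C4)} holds if and only if \textbf{(ME)} holds. More precisely,
\begin{equation}\label{eq:bias}
\bar\mu_t(x)-\mu_t(x)=\pi_{1-t}(x)\bigl\{\E(Y(t)\mid x,T=t)-\E(Y(t)\mid x,T=1-t)\bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}

\emph{Intuitions.}
Truth and model add the same noise to a signal and obtain the same law. So the signals have the same law, and therefore so do the pairs (signal, outcome). The prior statement is a marginal of this identity and the posterior statement is a conditional of it. All of this takes place inside the group $T=t$. The mean of $Y(t)$ in the other group is left open, and \textbf{(ME)} supplies it.

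A Gaussian characteristic function has no zeros, so the hypotheses of the Claim imply a) and b). Hypotheses ii) and vi) are not needed, although ii) makes $d_t$ injective. Thus \emph{the entire Claim holds once \textbf{(ME)} is added, and any added hypothesis that makes it true must imply \textbf{(ME)}}.

One might still hope that Example~1 is exceptional, and that another formula would work for nonlinear decoders or richer covariates. The next result excludes this.

\begin{theorem}[Non-identification]\label{thm:nonid}
Fix any law of $(X,T)$ with $\pi_t>0$. Fix any model \eqref{eq:model} that satisfies iv) and v) with diagonal $\Sigma_t$, has all prior variances positive, and obeys $|f_t(z)|\le Ce^{C|z|}$ for some $C$. Then there are two generating processes such that
\begin{enumerate}[label=\arabic*)]
\item both satisfy \textbf{(A)} and i)--vi), and in both $(X,T,Y)\deq(X,T,\bar Y)$;
\item their CATEs differ on a set of covariate values of positive probability.
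\end{enumerate}
\end{theorem}

\emph{Intuitions.}
The data do not say how the latent coordinates of the two groups are aligned. We may translate or reflect one of them and compensate in the outcome function. If this never changed the CATE, $f_0$ would be symmetric about a point almost everywhere, which an injective map cannot be. The growth condition covers every Lipschitz network.

\subsection{Estimation}\label{sec:est}

Corollary~2 and Theorem~3 of WF assume that training yields a model that fits and an encoder equal to $Q$. The population values of their two estimators are then $\E(f_t(\tilde Z)\mid x,t)$ and $\E(f_t(\tilde Z)\mid X=x)$. The second is used with a \emph{balanced} prior, meaning $(h_0,k_0)=(h_1,k_1)$.

\begin{corollary}[Targets of the estimators]\label{cor:est}
In the setting of Theorem~\ref{thm:main}, with a model that fits, the first value equals $m_t(x)$. If the prior is balanced, so does the second. In either case, the value equals $\mu_t(x)$ for both $t$ if and only if \textbf{(ME)} holds.
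\end{corollary}

Under \textbf{(ME)}, this gives the balanced estimating equation of WF without differentiability or iVAE identifiability. Without \textbf{(ME)}, those tools do not help. In Example~1 the decoder is smooth and the prior is balanced. The posterior is Gaussian, so it belongs to the encoder family. The natural parameters $(h/k,-1/(2k))$ take three affinely independent values, so the iVAE rank condition holds too. That example therefore also refutes Corollary~2 and Theorem~3 of WF.

\section{Conclusion}

The valid part of the identification theorem for Intact-VAE follows from one equality of joint laws and a computation of means. Its causal conclusion holds exactly when naive regression is already correct. To go beyond \textbf{(ME)}, one needs a different estimating formula and further assumptions on the true process, such as an instrument or proxy structure. Our results do not address such assumptions, or the finite-sample performance reported by WF.

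\appendix
\section{Proofs}\label{app:proofs}

No result of WF is used. Theorem~\ref{thm:main} needs two textbook facts. First, a law on $\R^q$ is determined by its characteristic function, denoted by $\varphi$. Second, an injective Borel map $\R^n\to\R^q$ has a Borel image and a Borel inverse on that image \citep[Cor.~15.2]{kechris}. The second fact serves only for measurability. For a continuous decoder it is immediate, since closed sets have $\sigma$-compact images.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
1) For either input, $\epsilon_t$ is centered and independent of $(S_t,X,T)$. So both conditional means in Definition~\ref{def:score} equal $f_t(s)$.

2) Condition on $x,t$, and put $R=f_t^*(B)$ and $\bar R=f_t(Z)$. Independence and the fit give
\[
\varphi_R\,\varphi_{\nu_t}=\varphi_Y=\varphi_{\bar Y}=\varphi_{\bar R}\,\varphi_{\nu_t}.
\]
Cancelling $\varphi_{\nu_t}$ yields $R\deq\bar R$. Hence $(R,e_t)$ and $(\bar R,\epsilon_t)$ have the same product law, and so $(R,Y)\deq(\bar R,\bar Y)$. In particular, $R$ lies in the image of $f_t$ almost surely. Applying $f_t^{-1}$ to the first coordinates gives the first equality in \eqref{eq:joint}. The second holds because $\bar Y\deq Y$ and, in both pairs, the first coordinate has conditional law $Q$ given the second. Taking first marginals in \eqref{eq:joint}, and conditional laws given the second coordinate, gives the two parts of (C2).

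3) Given $x,t$, the variable $f_t(Z)=\bar Y-\epsilon_t$ is integrable by the fit. Using in turn 1), the independence of $\xi$ from $(X,T)$, the centering of $\epsilon_t$, and the fit, we get
\[
\bar\mu_t(x)=\E(f_t(Z_t)\mid X=x)=\E(f_t(Z)\mid x,t)=\E(\bar Y\mid x,t)=m_t(x).
\]
By \eqref{eq:joint}, we may replace $Z$ by $\tilde Z$.

4) Since $Y=Y(T)$, we have $m_t(x)=\E(Y(t)\mid x,T=t)$ and
\[
\mu_t(x)=\pi_t(x)\,m_t(x)+\pi_{1-t}(x)\,\E(Y(t)\mid x,T=1-t).
\]
Subtracting this from $\bar\mu_t(x)=m_t(x)$ gives \eqref{eq:bias}. The equivalence follows from $\pi_{1-t}>0$.
\end{proof}

For Theorem~\ref{thm:nonid} we use the completeness of the Gaussian location family \citep[Thm.~4.3.1]{lehmann}: if all coordinates of $k$ are positive, and $g(v+\sqrt k\,\xi)$ is integrable with mean zero for every $v\in\R^n$, then $g=0$ Lebesgue almost everywhere.

\begin{proof}[Proof of Theorem~\ref{thm:nonid}]
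For $s\in\{1,-1\}$ and $c\in\R^n$, let $\psi_0(b)=b$ and $\psi_1(b)=sb+c$. From a copy of the variables in \eqref{eq:model}, define a generating process by
\[
B=U=\psi_T^{-1}(Z),\qquad f_t^*=f_t\circ\psi_t,\qquad Y(t)=f_t^*(U)+\epsilon_t,\qquad Y=Y(T).
\]
Then $Y=f_T(Z)+\epsilon_T$, so the observed law is that of the model. Conditions i)--vi) hold by construction. Exchangeability holds because $\epsilon_t$ is independent of $(U,X,T)$. Positivity follows from Bayes' rule, because $\pi_t>0$ and $U$ has an everywhere positive density given $x,t$. So every such process satisfies 1).

Fix $x$ and omit it from the notation. Put
\[
G_t(a)=\pi_{1-t}\,\E f_t\bigl(a+\sqrt{k_{1-t}}\,\xi\bigr).
\]
Writing this as an integral against a Gaussian density, the growth bound and dominated convergence show that $G_t$ is finite and continuous. In the group $T=0$ we have $\psi_1(U)=c+sh_0+s\sqrt{k_0}\,\xi$. In the group $T=1$ we have $U=s(h_1-c)+s\sqrt{k_1}\,\xi$. Since $s\xi\deq\xi$, the CATE at $x$ is
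\begin{equation}\label{eq:tau}
\tau^{s,c}=\pi_1m_1-\pi_0m_0+G_1(c+sh_0)-G_0\bigl(s(h_1-c)\bigr).
\end{equation}

Suppose that any two of these processes have almost surely equal CATEs. There are countably many $(s,c)$ with $c\in\mathbb Q^n$, so we can choose one $x$, with $\pi_0,\pi_1>0$, at which \eqref{eq:tau} has the same value for all of them. By continuity, it has that value for all $(s,c)$.

Given $v\in\R^n$, take $c=h_1-v-sh_0$. The last two terms of \eqref{eq:tau} become $G_1(h_1-v)-G_0(h_0+sv)$. Comparing $s=1$ with $s=-1$ gives $G_0(h_0+v)=G_0(h_0-v)$. By the symmetry of $\xi$, the function
\[
g(z)=f_0(h_0+z)-f_0(h_0-z)
\]
therefore satisfies $\E g(v+\sqrt{k_1}\,\xi)=0$ for every $v$. Completeness, applied to each coordinate, gives $g=0$ almost everywhere. But $f_0$ is injective, so $g(z)\ne0$ for all $z\neq0$. This contradiction proves 2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
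The first value is computed in Theorem~\ref{thm:main}, 3). By \eqref{eq:joint}, the law of $\tilde Z$ given $x,t$ is the prior. If the prior is balanced, this law does not depend on $t$, so the two values coincide. Now apply Theorem~\ref{thm:main}, 4).
\end{proof}

\section{Theoretical Exposition}

\subsection{Comparison to the original argument}

WF derive their theorem from a three-part noise lemma, two variants of its first part, and an adjustment formula for Bt-scores. They compare the means by a change of variables through $d_t$, and then argue separately for the posterior. In the proof above, \eqref{eq:joint} covers prior and posterior together, and neither the adjustment formula nor the change of variables occurs. Part 3) uses no injectivity and no noise matching, because the second equality in \eqref{eq:joint} needs only the fit.

The invalid step of WF is in the proof of their Lemma~1, part 3(b). There the score may be indexed by treatment, with $B=B_t$ when $T=t$, and on this ground $p(B_t\mid x)$ is replaced by $p(B\mid x,t)$. That relation gives only $p(B\mid x,t)=p(B_t\mid x,t)$. To drop the conditioning on $T=t$ is to assume $B_t\indep T\mid X$.

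A reader may prefer to regard this independence as an unstated hypothesis of WF. With exogenous centered noise, it gives
\[
\E(Y(t)\mid X,T)=\E(f_t^*(B_t)\mid X,T)=\E(f_t^*(B_t)\mid X),
\]
which implies \textbf{(ME)}. Under that reading, Theorem~\ref{thm:main} proves their theorem in full.

\subsection{Other readings of the score statement}\label{app:readings}

One may form the posterior score inside the model, by drawing $\tilde Z_t$ from $Q(\cdot\mid X,\bar Y(t),t)$. Since $(Z_t,\bar Y(t))\indep T\mid X$, this kernel is the law of $Z_t$ given $(X,T,\bar Y(t))$. Hence $(X,T,\tilde Z_t,\bar Y(t))\deq(X,T,Z_t,\bar Y(t))$, and $(\tilde Z_0,\tilde Z_1)$ is also a Bt-score for $\bar Y(0),\bar Y(1)$.

If instead (C1) is read as a statement about the \emph{true} outcomes $Y(t)$, it is false. In Example~1, both $S=Z_1$ and $S=\tilde Z$ are independent of $T$, because $X\indep T$ and the law of $S$ given $x,t$ is $\N(h(x),k(x))$. The score property would then give
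\[
\E Y(1)=\E F_1(S)=\E(F_1(S)\mid T=1)=\E(Y(1)\mid T=1),
\]
whereas the two ends differ by $c/2$.

\end{document}
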